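# High-Probability Complexity of Distributed Optimization with Unbiased Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased compression is a standard way to reduce communication in distributed learning, and its complexity in expectation is well understood. The usual assumption bounds only the variance of the compression error, by $\omega$ times the squared norm of the input. Existing guarantees therefore reach confidence $1-\delta$ through Markov's inequality or repeated runs, and $\log(1/\delta)$ multiplies a power of the condition number or of the inverse accuracy. We show that the true cost of confidence is an additive $\Theta(\omega\log(1/\delta))$ rounds. First, for smooth non-convex, convex and strongly convex costs, we give a method that pays this term on top of the optimal rate. It keeps both acceleration and the $\sqrt n$ speed-up from $n$ independent compressors, and it needs no tail condition and no uncompressed message from any worker. Second, we show that every algorithm must pay the confidence term. Third, at high accuracy, our full bounds are optimal among zero-respecting algorithms up to a universal constant, at every confidence level.

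## 1 Introduction

When many workers train a model together, sending gradients to the server is often the slowest step. A common remedy is to replace each message by a short random one with the same mean, through quantization or sparsification (Alistarh et al., 2017). Such a compressor is described by its relative variance $\omega$. Errors of different workers partly cancel at the server, so the best methods are slowed down by a factor $1+\omega/\sqrt n$ rather than $1+\omega$.

These results concern the expected error, whereas a model is usually trained once. We study the *high-probability* (HP) complexity: the least number of rounds after which the server's output $x$ satisfies

$$\mathbb P(x\text{ is an }\varepsilon\text{-solution})\ge 1-\delta .$$

A variance bound says little about rare events. It allows a compressor to return a huge vector occasionally, or to erase the messages of one worker for a long time.

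### 1.1 Literature Review

**Compression in expectation.** DIANA (Mishchenko et al., 2019) compresses the difference between a gradient and a stored shift. It was accelerated by Li et al. (2020) and Li & Richtárik (2021). He et al. (2023) obtain $O\big((\omega+(1+\omega/\sqrt n)\sqrt\kappa)\log(1/\varepsilon)\big)$ rounds for condition number $\kappa$. For convex costs their leading term is $(1+\omega/\sqrt n)/\sqrt\varepsilon$, and they give nearly matching lower bounds in both cases. For non-convex costs, MARINA (Gorbunov et al., 2021) and DASHA (Tyurin & Richtárik, 2023) need $O((1+\omega/\sqrt n)/\varepsilon^2)$ rounds. Huang et al. (2022) treat compressors that need not be independent, for which the $\sqrt n$ gain disappears. Recent work covers bidirectional compression (Begunov & Tyurin, 2026) and biased compression over networks (Alghunaim & Yuan, 2026).

**HP guarantees.** These are mostly studied for gradient noise. Liu et al. (2023) analyze stochastic gradient methods under sub-Gaussian noise, and Armacki et al. (2026) obtain a linear speed-up for gradient tracking under a relaxed sub-Gaussian condition. Heavier tails are handled by robust selection among repeated solves (Davis et al., 2021), or by clipping differences of stochastic gradients (Gorbunov et al., 2024). In these works messages, if any, arrive intact.

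For general unbiased compressors, the best HP bounds we know that keep the $\sqrt n$ gain come from the expectation bounds. One either replaces $\varepsilon$ by $\varepsilon\delta$, or selects among $\log(1/\delta)$ runs. Two questions remain. What is the optimal dependence on $\delta$? Can it be attained together with acceleration and the speed-up in $n$?

### 1.2 Contributions

We answer both questions. The table gives the orders for small $\varepsilon$, with $\Omega_n=1+\omega/\sqrt n$. The middle column does not charge for selecting the best run.

| Costs | From expectation bounds | This paper (optimal) |
|---|---|---|
| Non-convex | $\Omega_n\varepsilon^{-2}\log\frac1\delta$ | $\Omega_n\varepsilon^{-2}+\omega\log\frac1\delta$ |
| Convex | $\Omega_n\varepsilon^{-1/2}\log\frac1\delta$ | $\Omega_n\varepsilon^{-1/2}+\omega\log\frac1\delta$ |
| Strongly convex | $(\omega+\Omega_n\sqrt\kappa)\log\frac1{\varepsilon\delta}$ | $(\omega+\Omega_n\sqrt\kappa)\log\frac1\varepsilon+\omega\log\frac1\delta$ |

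**Novelty.** Our method tests its current state and steps back if the test fails. This device comes from interactive coding and noisy search (Schulman, 1992; Feige et al., 1994). To use it here, we need a short test that can expose a mistake made arbitrarily long ago, although no single party knows whether progress was made. Our main contribution is such a test. The workers hold exact shares of a cumulative certificate of progress, and the server holds approximate copies. We show that the progress made in $O(\omega)$ rounds pays for the new error in the copies, even for an accelerated method. No logarithmic factor is lost.

**Paper Organization.** Section 2 describes the model and the method, and Section 3 states the results. Section 4 outlines the arguments and Section 5 concludes. Complete proofs are in the appendix.

**Notation.** Vector norms are Euclidean, $[x]_j$ is the $j$-th coordinate of $x$, and $O(\cdot)$ hides universal constants. A *family* $\mathbf v=(v_1,\dots,v_n)$ has one vector or scalar per worker. We write

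$$\operatorname{avg}\mathbf v=\frac1n\sum_i v_i,\qquad |\mathbf v|^2=\frac1n\sum_i\|v_i\|^2,\qquad |\mathbf v|_\star^2=\|\operatorname{avg}\mathbf v\|^2+\frac{|\mathbf v|^2}{n}.$$

Both $|\cdot|$ and $|\cdot|_\star$ are norms. Throughout, $\eta=1/500$ and $b=\lfloor\min\{\omega,\sqrt n\}\rfloor$, where $\omega\ge1$. Thus $\omega/b\le2(1+\omega/\sqrt n)$.

## 2 Problem Setup and the Rewind Method

A server and $n\ge2$ workers start at the origin and minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$

An $\varepsilon$-solution satisfies $\|\nabla f(x)\|\le\varepsilon$ for non-convex costs, and $f(x)-\min f\le\varepsilon$ for convex ones.

A *round* has three steps. The server broadcasts, without compression. Each worker evaluates $f_i$ and $\nabla f_i$ at one point. Each worker then chooses a vector $v_i$, and both it and the server see the compressed vector $\mathcal C_i(v_i)$. A scalar is sent as a multiple of the first basis vector and read from the first coordinate.

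Let $\mathrm{Send}_m(\mathbf v)$ be the family obtained by transmitting $\mathbf v$ in $m$ consecutive rounds and averaging each worker's messages. Put $m_0=\lceil2\omega/\eta^3\rceil$. Given a prediction $\mathbf v^0$ of $\mathbf v$ that is known on both sides, define

$$\mathrm{Sync}(\mathbf v;\mathbf v^0)=\mathbf v^0+\mathrm{Send}_{m_0}(\mathbf v-\mathbf v^0).$$

A *state* consists of a level $k\ge0$, a model $x$, at most three *private* families, and a *copy* $\hat{\mathbf v}$ of each private family $\mathbf v$. Worker $i$ knows $v_i$ and $\hat v_i$, while the server knows only $\hat v_i$. Two numbers are attached to a state.

- The *score* $\widehat\Gamma$ is known to the server. It is negative when the copies report enough progress for level $k$.
- The *error* $\mathcal E\ge0$ is a sum, with known positive weights, of one term per private family. Each term is the $|\cdot|$ or $|\cdot|_\star$ norm of $\mathbf v-\hat{\mathbf v}$, or its square.

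We call a state *good* if $\widehat\Gamma+8\mathcal E\le0$, and *acceptable* if $\widehat\Gamma+2\mathcal E\le0$. For each class of costs, Section 3 specifies a *root* state of level $0$ and a procedure Advance that produces a state one level higher.

**Algorithm 1 (Rewind).** Start with a stack holding only the root. Repeat $M$ times:

1. For each private family of the top state, run $\mathrm{Send}_{m_0}(\mathbf v-\hat{\mathbf v})$. The server obtains $\widehat{\mathcal E}$ by evaluating the formula for $\mathcal E$ on the received families.
2. If $\widehat\Gamma+4\widehat{\mathcal E}\le0$, apply Advance to the top state and push the result. Otherwise pop the top state, unless it is the root.

Output the model of the top state.

## 3 Main Results

### 3.1 Preliminaries

**(A1)** In each round, conditionally on the past and on the inputs $v_i$, the vectors $\mathcal C_i(v_i)$ are independent and satisfy $\mathbb E\,\mathcal C_i(v_i)=v_i$ and $\mathbb E\|\mathcal C_i(v_i)-v_i\|^2\le\omega\|v_i\|^2$.

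This is the assumption used for bounds in expectation. The compressors may differ between workers and between rounds.

**(A2)** For all $x,y$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$. Moreover, $f(0)-\inf f\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(0)\|^2\le G^2$.

**(A3)** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, where $\mu\ge0$. The cost $f$ has a minimizer $x^\star$ with $\|x^\star\|\le R$, and $\frac1n\sum_i\|\nabla f_i(0)\|^2\le G^2$ for some $G\ge LR$.

We use (A2) for non-convex costs and (A3) for convex ones, with $\kappa=L/\mu$ when $\mu>0$. The method knows these constants. The bound $G$ concerns only the starting point and enters through a logarithm.

**Lemma 3.1.** *Let (A1) hold and let $\mathbf e=\mathrm{Send}_m(\mathbf v)-\mathbf v$. Conditionally on the past, $\mathbf e$ has mean zero and*

$$\mathbb E\|\operatorname{avg}\mathbf e\|^2\le\frac{\omega|\mathbf v|^2}{mn}.$$

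*If $m=m_0$, then with probability at least $1-\eta$,*

$$|\mathbf e|_\star\le\eta|\mathbf v|/\sqrt n. \tag{1}$$

We call a transmission *accurate* if (1) holds. In that case also $|\mathbf e|\le\eta|\mathbf v|$ and $|\mathbf e|_\star\le\eta|\mathbf v|_\star$. The next lemma turns guarantees of constant probability into an exponential tail.

**Lemma 3.2.** *Let (A1) hold, and suppose that for some $N\ge1$:*

1. *The root is good.*
2. *From any acceptable state, Advance returns a good state with conditional probability at least $0.99$.*
3. *Advance does not change the model of a state of level at least $N$. If such a state is acceptable, its model is an $\varepsilon$-solution.*

*Then Rewind with $M=\lceil2N+2\log(1/\delta)\rceil$ outputs an $\varepsilon$-solution with probability at least $1-\delta$.*

We use this value of $M$ from now on.

### 3.2 Non-Convex Costs

Set

$$\rho=\frac{\varepsilon}{4L},\quad r=b\rho,\quad \tau=\frac{r\varepsilon}{8},\quad N_0=\Big\lceil\log_2\Big(2+\frac{128G}{\varepsilon}\Big)\Big\rceil,\quad N=N_0+\Big\lfloor\frac\Delta\tau\Big\rfloor+1 .$$

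The private families are $g_i=\nabla f_i(x)$ and $c_i=f_i(x)-f_i(0)$. The error is

$$\mathcal E=r|\mathbf g-\hat{\mathbf g}|_\star+|\mathbf c-\hat{\mathbf c}|_\star .$$

For $k\le N_0$, the score is $\widehat\Gamma=-2^{N_0-k}\tau$. For $k>N_0$, it is $\widehat\Gamma=\max\{-\tau,\min\{P_1,P_2\}\}$, where

$$P_1=\operatorname{avg}\hat{\mathbf c}+(k-N_0)\tau,\qquad P_2=r\big(\|\operatorname{avg}\hat{\mathbf g}\|-\varepsilon\big).$$

So a state must report either a large decrease or a small gradient. The root has $x=0$ and zero copies.

A state *moves* if $k=N_0$, or if $N_0<k<N$ and $P_1<P_2$. Otherwise it *rests*. For a resting state, Advance sets $x'=x$. For a moving state, it uses the recursive estimator of Fang et al. (2018) and Gorbunov et al. (2021). Starting from $w^0=x$ and $\tilde g^0=\operatorname{avg}\hat{\mathbf g}$, it iterates

$$w^{t+1}=w^t-\rho\frac{\tilde g^t}{\|\tilde g^t\|},\qquad \tilde g^{t+1}=\tilde g^t+\operatorname{avg}\mathrm{Send}_m\big((\nabla f_i(w^{t+1})-\nabla f_i(w^t))_i\big),$$

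with $m=\lceil16b\omega/(n\eta)\rceil$. It stops once $t=b$ or $\|\tilde g^t\|\le\varepsilon/2$, and sets $x'=w^t$. In both cases the new copies are

$$\hat{\mathbf g}'=\mathrm{Sync}(\mathbf g';\hat{\mathbf g}),\qquad \hat{\mathbf c}'=\mathrm{Sync}(\mathbf c';\mathbf c^0),\qquad c_i^0=\hat c_i+\langle\hat g_i,x'-x\rangle .$$

Primes always refer to the new state.

**Lemma 3.3.** *Under (A1) and (A2), this construction meets the conditions of Lemma 3.2, and Advance takes $O(\omega)$ rounds.*

**Theorem 3.4.** *Let (A1) and (A2) hold. For any $\varepsilon>0$ and $\delta\in(0,1)$, Rewind outputs $x$ with $\|\nabla f(x)\|\le\varepsilon$, with probability at least $1-\delta$, in*

$$O\Big(\Big(1+\frac{\omega}{\sqrt n}\Big)\frac{L\Delta}{\varepsilon^2}+\omega\log\Big(2+\frac G\varepsilon\Big)+\omega\log\frac1\delta\Big)\ \text{ rounds.}$$

*Speed-up and confidence.* The first term has the factor $\omega/\sqrt n$ and does not involve $\delta$. A failure probability as small as $\exp(-L\Delta/(b\varepsilon^2))$ costs only a constant factor.

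*Comparison with MARINA and DASHA.* The first term is their complexity in expectation, which repeated runs would multiply by $\log(1/\delta)$. The second term replaces the uncompressed gradients with which those methods start.

### 3.3 Convex and Strongly Convex Costs

Let $\varphi_i=f_i-\frac\mu2\|\cdot\|^2$, which is convex and $L$-smooth, and let $\lambda=L/b^2$. A function written without its worker index is the average over workers. We first need an approximate proximal step that also gives each worker a lower model of its cost.

**Lemma 3.5.** *Let (A1) and (A3) hold. There is a procedure of $O(\omega)$ rounds that takes a point $y$ and any copies $\hat{\mathbf g}$. It returns a point $x'$ to the server and an affine function $\ell_i\le\varphi_i$, with slope $h_i$, to worker $i$. Define*

$$F=f+\tfrac\lambda2\|\cdot-y\|^2,\qquad Q=\ell+\tfrac\mu2\|\cdot\|^2+\tfrac\lambda2\|\cdot-y\|^2,\qquad \gamma=F(x')-\min Q .$$

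*Then with probability at least $1-\eta$,*

$$\gamma\le4\eta\Big(\lambda\|x'-y\|^2+\frac{|\mathbf h-\hat{\mathbf g}|^2}{L}\Big). \tag{2}$$

The outer method is an accelerated proximal point scheme (Monteiro & Svaiter, 2013), written with an estimate sequence (Nesterov, 2018). Define

$$A_0=\frac{LR^2}{10G^2},\quad \beta_k=1+\mu A_k,\quad a_k=\min\Big\{A_k,\sqrt{\frac{\beta_kA_k}{4\lambda}}\Big\},\quad A_{k+1}=A_k+a_k .$$

Let $N$ be the first $k\ge1$ with $A_k\ge2R^2/\varepsilon$. For $k\ge N$, set $a_k=0$ instead. We now drop the index $k$.

Worker $i$ holds an affine function $\Psi_i\le A\varphi_i$. The private families are its slope $s_i$ and

$$g_i=\nabla\varphi_i(x),\qquad c_i=A\varphi_i(x)-\Psi_i(\hat z),\qquad\text{where }\ \hat z=-\frac{\operatorname{avg}\hat{\mathbf s}}{\beta}.$$

The error and the score are

$$\mathcal E=\frac AL|\mathbf g-\hat{\mathbf g}|^2+\frac{|\mathbf s-\hat{\mathbf s}|_\star^2}{\beta}+|\mathbf c-\hat{\mathbf c}|_\star,\qquad \widehat\Gamma=\operatorname{avg}\hat{\mathbf c}+\frac{\mu A}2\|x\|^2-\frac\beta2\|\hat z\|^2-R^2 .$$

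At the root, $x=0$, the copies are zero, and $\Psi_i$ is $A_0$ times the tangent of $\varphi_i$ at $0$. Advance has three steps.

1. Let $y=(Ax+a\hat z)/A'$. If $k<N$, obtain $x'$ and $\ell_i$ from Lemma 3.5. If $k\ge N$, let $x'=x$ and let $\ell_i$ be the tangent of $\varphi_i$ at $x$. Set $\Psi_i'=\Psi_i+a\ell_i$.
2. Set $\hat{\mathbf g}'=\mathrm{Sync}(\mathbf g';\hat{\mathbf g})$ and $\hat{\mathbf s}'=\mathrm{Sync}(\mathbf s';\mathbf s^0)$, where $\mathbf s^0=\hat{\mathbf s}+a\hat{\mathbf g}$. This determines $\hat z'$ and $\mathbf c'$.
3. Set $\hat{\mathbf c}'=\mathrm{Sync}(\mathbf c';\mathbf c^0)$, where $c_i^0=\hat c_i+A'\langle\hat g_i,x'-y\rangle-\langle s_i^0,\hat z'-\hat z\rangle$.

**Lemma 3.6.** *Under (A1) and (A3), this construction meets the conditions of Lemma 3.2, and Advance takes $O(\omega)$ rounds.*

**Theorem 3.7.** *Let (A1) and (A3) hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. Put*

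$$H=\min\Big\{\sqrt{LR^2/\varepsilon},\ \sqrt\kappa\,\log(2+\mu R^2/\varepsilon)\Big\},$$

*omitting the second entry if $\mu=0$. Then Rewind outputs $x$ with $f(x)-\min f\le\varepsilon$, with probability at least $1-\delta$, in*

$$O\Big(\Big(1+\frac{\omega}{\sqrt n}\Big)H+\omega\log\Big(2+\frac{G^2}{L\varepsilon}\Big)+\omega\log\frac1\delta\Big)\ \text{ rounds.}$$

*Acceleration.* The quantity $H$ is the complexity of accelerated gradient descent without compression. Neither $H$ nor $\kappa$ appears in the confidence term.

*Comparison with He et al. (2023).* For strongly convex costs, their bound and Markov's inequality give $\log(1/\delta)$ the coefficient $\omega+(1+\omega/\sqrt n)\sqrt\kappa$. Theorem 3.7 lowers it to $\omega$. For convex costs, it removes the factor $\log(1/\delta)$ that repeated runs place on the leading term.

### 3.4 Lower Bounds

Say that a party *knows* coordinate $1$, and every coordinate that is nonzero in a gradient or message it has obtained. An algorithm is *zero-respecting* if each party's queries, messages and output are supported on coordinates it knows. Rewind is zero-respecting.

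**Theorem 3.8.** *Fix $n\ge2$ and the constants of (A2), or those of (A3), with $L,G$ and $\Delta$ or $R$ positive. There is $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, $\omega\ge1$ and $\delta\le1/4$. Suppose that an algorithm finds an $\varepsilon$-solution in $T$ rounds with probability at least $1-\delta$, for all dimensions, all admissible costs and all compressors satisfying (A1). Then:*

1. *$T\ge\omega\log(1/(2\delta))$.*
2. *If the algorithm is zero-respecting, $T$ is at least a universal constant times the bound in Theorem 3.4 or Theorem 3.7, respectively.*

The threshold $\varepsilon_0$ does not depend on $\delta$ or $\omega$. Thus the bounds match at all confidence levels simultaneously.

## 4 Proof Outlines and Discussion

*Proof sketch of Theorem 3.4.* With constant probability, an iteration of Rewind either pushes a good state or pops one that is not good. So $O(N+\log(1/\delta))$ iterations suffice. A move takes up to $b$ steps, and either finds a small gradient or lowers $f$ by order $b\varepsilon^2/L$. It changes the local gradients by $O(b\varepsilon)$ in root mean square. Since $b\le\sqrt n$, inequality (1) restores the copies after $O(\omega)$ rounds.

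*Proof sketch of Theorem 3.7.* The functions $\Psi_i$ are built from exact tangents, so they remain valid lower bounds whatever the compressors do. Together they certify an optimality gap, which the score approximates within $\mathcal E$. An outer step improves this certificate by an amount $W\ge0$, apart from error terms. We show that the inner error and the new copy error are both small multiples of $W+\mathcal E$. The idea of paying for inner errors with the convexity slack of the outer step is due to Carmon et al. (2022). Keeping $\mathbf s-\hat{\mathbf s}$ for later transmission is a form of error feedback (Seide et al., 2014).

*On the need for a new method.* A sharper analysis would not help DIANA. Take $f_i(x)=\frac\mu2(x-R)^2$, zero initial shifts and a fixed step-size at most $1/(2L)$. Multiply the first message of one worker by $1\pm\sqrt{\omega/(4\delta)}$, with probability $2\delta$ for each sign, and deliver everything else exactly. This satisfies (A1). With probability at least $2\delta$, the first iterate is at distance of order $\delta^{-1/2}$ from the solution. The method then performs plain gradient descent, so it needs $\Omega(\kappa\log(1/\delta))$ rounds as $\delta\to0$.

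*Limitations.* We use exact local gradients and function values, and we do not charge for broadcasts. Each worker stores up to $M+1$ states. The universal constants are large, so the results settle the order of the complexity rather than give a tuned implementation.

## 5 Conclusion

Under the standard variance condition on independent unbiased compressors, confidence $1-\delta$ costs an additive $\Theta(\omega\log(1/\delta))$ rounds. This holds for non-convex, convex and strongly convex costs, with acceleration and the speed-up in $n$ preserved. Stochastic local gradients, compressed broadcasts and bounded memory remain to be treated.

# Appendix

## A Introduction

Appendix B lists two known facts, and Appendix C proves the general lemmas. Appendices D and E prove the upper bounds, and Appendix F proves the lower bounds.

## B Useful Facts

**Proposition B.1.** *If $\phi$ is $L$-smooth and $\ell\le\phi$ is affine with slope $h$, then $\|\nabla\phi(x)-h\|^2\le2L(\phi-\ell)(x)$ for all $x$.*

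This follows from a gradient step with step-size $1/L$ on the nonnegative $L$-smooth function $\phi-\ell$.

**Proposition B.2** (Carmon et al., 2020). *There are a universal constant $C_0$ and fixed functions $\upsilon:\mathbb R\to\mathbb R$ and $\Lambda:\mathbb R^2\to\mathbb R$, with $C_0$-Lipschitz gradients and $\nabla\Lambda(0,0)=0$, such that for every $d$ the function*

$$F_d(x)=\upsilon([x]_1)+\sum_{j<d}\Lambda([x]_j,[x]_{j+1})$$

*satisfies $F_d(0)-\inf F_d\le12d$, and $\|\nabla F_d(x)\|>1$ whenever $[x]_d=0$.*

## C Technical Results

**Proof of Lemma 3.1.** By (A1), the $mn$ compression errors are centered and pairwise orthogonal in $L^2$. Hence $\mathbb E|\mathbf e|^2\le\omega|\mathbf v|^2/m$ and $\mathbb E\|\operatorname{avg}\mathbf e\|^2\le\omega|\mathbf v|^2/(mn)$. For $m=m_0$ this gives $\mathbb E|\mathbf e|_\star^2\le\eta^3|\mathbf v|^2/n$, and Markov's inequality yields (1). ∎

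**Proof of Lemma 3.2.** With probability at least $1-3\eta\ge0.99$, all transmissions in step 1 are accurate. Each norm in $\mathcal E$ is then estimated within a factor $1\pm\eta$, so $\mathcal E/2\le\widehat{\mathcal E}\le2\mathcal E$.

Call an iteration *clean* if these two inequalities hold and Advance, if applied to an acceptable state, returns a good one. Given the past, an iteration is clean with probability at least $0.98$.

Let $X_j$ be the number of good states minus the number of other states on the stack after $j$ iterations, not counting the root. Every iteration changes $X_j$ by at most one. A clean iteration increases it, for the following reasons.

- If the test passes, then $\widehat\Gamma+2\mathcal E\le\widehat\Gamma+4\widehat{\mathcal E}\le0$. The top state is acceptable, so a good state is pushed.
- If the test fails, then $\widehat\Gamma+8\mathcal E\ge\widehat\Gamma+4\widehat{\mathcal E}>0$. The top state is not good. It is therefore not the root, and it is popped.

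Consequently,

$$\mathbb E\,e^{-X_{j+1}}\le\big(e^{-1}+0.02e\big)\,\mathbb E\,e^{-X_j}\le e^{-1/2}\,\mathbb E\,e^{-X_j}.$$

Since $X_0=0$, we obtain $\mathbb P(X_M<N)\le e^{N-M/2}\le\delta$.

If $X_M\ge N$, at least $N$ good states lie above the root, so one of them has level at least $N$. By condition 3, its model is an $\varepsilon$-solution and equals the model of the top state. ∎

## D Proofs for Non-Convex Costs

**Proof of Lemma 3.3.** Advance uses at most $bm+2m_0\le b+16\omega/\eta+2m_0=O(\omega)$ rounds.

Let $P_1^\circ=f(x)-f(0)+(k-N_0)\tau$ and $P_2^\circ=r(\|\nabla f(x)\|-\varepsilon)$. Since $\|\operatorname{avg}\mathbf v\|\le|\mathbf v|_\star$,

$$|P_1-P_1^\circ|\le\mathcal E,\qquad |P_2-P_2^\circ|\le\mathcal E. \tag{3}$$

*Condition 1.* At the root, $8\mathcal E\le8\sqrt2\,rG\le2^{N_0}\tau$.

*Condition 3.* States of level $k\ge N$ rest. For such a state $P_1^\circ>0$, so $P_1>-\mathcal E$. If it is acceptable, then $\min\{P_1,P_2\}\le-2\mathcal E$, which forces $P_2\le-2\mathcal E<P_1$. By (3), $P_2^\circ\le0$, that is, $\|\nabla f(x)\|\le\varepsilon$.

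*Condition 2, resting states.* With probability at least $1-2\eta$, both Sync calls are accurate, and then $\mathcal E'\le\eta\mathcal E$.

If $k<N_0$, then $\widehat\Gamma'=\widehat\Gamma/2\le-\mathcal E\le-8\mathcal E'$.

If $k>N_0$, then $P_2\le P_1$, either by the definition of resting or by the proof of condition 3. Thus $\widehat\Gamma=\max\{-\tau,P_2\}$. The model is unchanged, so (3) gives $P_2'\le P_2+\mathcal E+\mathcal E'$. Therefore

$$\widehat\Gamma'+8\mathcal E'\le\widehat\Gamma+\mathcal E+9\mathcal E'\le\widehat\Gamma+2\mathcal E\le0 .$$

*Condition 2, moving states.* Here $\widehat\Gamma\ge-\tau$, so acceptability gives $\mathcal E\le\tau/2$. We also have $P_1^\circ\le0$. For $k=N_0$ this holds because $x=0$, and for $k>N_0$ it follows from $P_1\le-2\mathcal E$ and (3).

Let $\xi^t=\tilde g^t-\nabla f(w^t)$, held constant after the procedure stops. Then $\|\xi^0\|\le\mathcal E/r\le\varepsilon/16$. By Lemma 3.1 and (A2), $\xi^t-\xi^0$ is a martingale with

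$$\mathbb E\|\xi^b-\xi^0\|^2\le\frac{b\,\omega L^2\rho^2}{mn}\le\eta\Big(\frac\varepsilon{16}\Big)^2 .$$

Doob's inequality gives $\max_t\|\xi^t\|\le\varepsilon/8$ with probability at least $1-\eta$. Assume that this holds and that both Sync calls are accurate. The total failure probability is at most $3\eta$.

If the procedure stops with $\|\tilde g^t\|\le\varepsilon/2$, then $\|\nabla f(x')\|\le5\varepsilon/8$, and the new value of $P_2^\circ$ is at most $-3\tau$. Otherwise it takes $b$ steps. As $f$ is $L$-smooth, each step satisfies

$$f(w^{t+1})-f(w^t)\le-\rho\Big(\frac\varepsilon2-\frac\varepsilon8\Big)+\frac{L\rho^2}2=-\frac{\rho\varepsilon}4 .$$

Then $f(x')\le f(x)-2\tau$, and the new value of $P_1^\circ$ is at most $-\tau$. In both cases, (3) gives $\widehat\Gamma'\le-\tau+\mathcal E'$.

It remains to bound $\mathcal E'$. We have $\|x'-x\|\le r$, and $Lr^2/\sqrt n\le2\tau$ because $b\le\sqrt n$. By (A2),

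$$r|\mathbf g'-\hat{\mathbf g}|/\sqrt n\le\mathcal E+2\tau .$$

Next,

$$c_i'-c_i^0=(c_i-\hat c_i)+\langle g_i-\hat g_i,x'-x\rangle+\int_0^1\langle\nabla f_i(x+t(x'-x))-g_i,\,x'-x\rangle\,dt .$$

By (A2) and Minkowski's inequality, the family of integrals has $|\cdot|$ norm at most $Lr^2/2$. Hence $|\mathbf c'-\mathbf c^0|/\sqrt n\le\mathcal E+\tau$. Now (1) gives $\mathcal E'\le\eta(2\mathcal E+3\tau)\le4\eta\tau$. Therefore $\widehat\Gamma'+8\mathcal E'\le-\tau+36\eta\tau\le0$. ∎

**Proof of Theorem 3.4.** Apply Lemmas 3.2 and 3.3. Each iteration takes $O(\omega)$ rounds, and $\Delta/\tau=32L\Delta/(b\varepsilon^2)$. The bound follows from $\omega/b\le2(1+\omega/\sqrt n)$. ∎

## E Proofs for Convex and Strongly Convex Costs

**Proof of Lemma 3.5.** We run the accelerated stochastic method of Lan (2012) on $F$. Its variance is controlled by the suboptimality, as in Woodworth & Srebro (2021). Let

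$$K=\Big\lceil\frac{10b}\eta\Big\rceil,\quad m=\Big\lceil\frac{3K\omega}{n\eta^2}\Big\rceil,\quad \alpha_t=\frac t{8L},\quad B_t=\sum_{j\le t}\alpha_j=\frac{t(t+1)}{16L}.$$

Then $\alpha_t^2\le B_t/(4L)$ and $B_K\ge6/(\lambda\eta^2)$. Also $\theta:=K\omega/(mn)\le\eta^2/3$. Starting from $u^0=v^0=y$, compute for $t=1,\dots,K$

$$
\begin{aligned}
w^t&=(B_{t-1}u^{t-1}+\alpha_tv^{t-1})/B_t,\\
\tilde g^t&=\operatorname{avg}\Big(\hat{\mathbf g}+\mathrm{Send}_m\big((\nabla\varphi_i(w^t)-\hat g_i)_i\big)\Big)+\mu w^t+\lambda(w^t-y),\\
v^t&=v^{t-1}-\alpha_t\tilde g^t,\\
u^t&=(B_{t-1}u^{t-1}+\alpha_tv^t)/B_t .
\end{aligned}
$$

Return $x'=u^K$. Let $\ell_i$ be the average of the tangents of $\varphi_i$ at the points $w^t$, with weights $\alpha_t/B_K$. The number of rounds is $Km\le K+3K^2\omega/(n\eta^2)=O(\omega)$, because $b\le\omega$ and $b^2\le n$.

Let $p$ minimize $F$, and put

$$D=\|p-y\|,\qquad \sigma^2=\frac1n\sum_i\|\nabla\varphi_i(p)-\hat g_i\|^2 .$$

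The errors $\xi^t=\tilde g^t-\nabla F(w^t)$ are martingale differences. Let $V=\sum_{t\le K}\alpha_t^2\,\mathbb E\|\xi^t\|^2$. By induction all iterates have finite second moments, so the expectations below are finite.

*Step 1: a pathwise inequality.* Let $F_t$ be the tangent of $F$ at $w^t$. The function $F$ is convex and $2L$-smooth, and $u^t-w^t=\alpha_t(v^t-v^{t-1})/B_t$. Hence

$$B_tF(u^t)\le B_{t-1}F(u^{t-1})+\alpha_tF_t(v^t)+\tfrac14\|v^t-v^{t-1}\|^2 .$$

For every $v$, we have $F_t(v^t)=F_t(v)+\langle\tilde g^t-\xi^t,v^t-v\rangle$, together with

$$
\begin{aligned}
\alpha_t\langle\tilde g^t,v^t-v\rangle&=\tfrac12\|v^{t-1}-v\|^2-\tfrac12\|v^t-v\|^2-\tfrac12\|v^t-v^{t-1}\|^2,\\
-\alpha_t\langle\xi^t,v^t-v\rangle&\le\alpha_t\langle\xi^t,v-v^{t-1}\rangle+\alpha_t^2\|\xi^t\|^2+\tfrac14\|v^t-v^{t-1}\|^2 .
\end{aligned}
$$

Summing gives, for all $t$ and $v$,

$$B_tF(u^t)+\tfrac12\|v^t-v\|^2\le\tfrac12\|v-y\|^2+\sum_{j\le t}\Big(\alpha_jF_j(v)+\alpha_j\langle\xi^j,v-v^{j-1}\rangle+\alpha_j^2\|\xi^j\|^2\Big). \tag{4}$$

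*Step 2: the variance.* Let $Z_t=B_t(F(u^t)-F(p))+\frac12\|v^t-p\|^2$. Taking $v=p$ in (4) gives $\mathbb EZ_t\le D^2/2+V$.

Let $\tilde u=(B_{t-1}u^{t-1}+\alpha_tp)/B_t$, so that $w^t-\tilde u=\alpha_t(v^{t-1}-p)/B_t$. Proposition B.1 gives $\|\nabla F(\tilde u)\|^2\le4L(F(\tilde u)-F(p))$. By smoothness and Young's inequality, and then by convexity,

$$F(w^t)-F(p)\le2\big(F(\tilde u)-F(p)\big)+2L\|w^t-\tilde u\|^2\le\frac{2Z_{t-1}}{B_t}.$$

Apply Proposition B.1 to the tangents of the $\varphi_i$ at $p$. Since $F-\varphi$ is convex and $\nabla F(p)=0$,

$$\frac1n\sum_i\|\nabla\varphi_i(w^t)-\nabla\varphi_i(p)\|^2\le2L\big(F(w^t)-F(p)\big).$$

Lemma 3.1 now gives $\mathbb E\|\xi^t\|^2\le\frac\omega{mn}\big(8L\,\mathbb EZ_{t-1}/B_t+2\sigma^2\big)$. Multiplying by $\alpha_t^2$ and summing,

$$V\le\theta\Big(D^2+2V+\frac{B_K\sigma^2}{2L}\Big).$$

As $\theta\le1/4$, it follows that $V\le D^2/2+\theta B_K\sigma^2/L$.

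*Step 3: the gap.* We have $Q\le F$ and $\sum_t\alpha_tF_t\le B_KQ$. Let $q$ minimize $Q$. Since $Q(q)\le Q(p)\le F(p)\le F(x')$, strong convexity gives

$$\tfrac\lambda2\|q-p\|^2\le\gamma,\qquad \tfrac\lambda2\|x'-p\|^2\le\gamma,\qquad (\varphi-\ell)(p)\le\gamma. \tag{5}$$

Take $t=K$ and $v=q$ in (4), and split $q-v^{j-1}=(q-y)+(y-v^{j-1})$. The second part contributes zero in expectation. For the first, use

$$\Big\langle\sum_j\alpha_j\xi^j,\,q-y\Big\rangle\le\tfrac12\Big\|\sum_j\alpha_j\xi^j\Big\|^2+\tfrac12\|q-y\|^2 .$$

This yields

$$B_K\,\mathbb E\gamma\le\mathbb E\|q-y\|^2+\tfrac32V\le2D^2+\frac4\lambda\mathbb E\gamma+\tfrac32V .$$

Since $B_K\ge8/\lambda$, Step 2 gives

$$\mathbb E\gamma\le\frac{11D^2}{2B_K}+\frac{3\theta\sigma^2}L\le\eta^2\Big(\lambda D^2+\frac{\sigma^2}L\Big).$$

So $\gamma\le\eta(\lambda D^2+\sigma^2/L)$ with probability at least $1-\eta$. By (5) and Proposition B.1,

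$$\lambda D^2\le2\lambda\|x'-y\|^2+4\gamma,\qquad \sigma^2\le2|\mathbf h-\hat{\mathbf g}|^2+4L\gamma .$$

Substituting and using $8\eta\le1/2$ proves (2). ∎

**Proof of Lemma 3.6.** Advance takes $3m_0$ rounds beyond those of Lemma 3.5. The inequality $\Psi_i\le A\varphi_i$ holds in every state, because $\ell_i\le\varphi_i$ always. Define

$$\psi=\Psi+\tfrac\beta2\|\cdot\|^2,\qquad z=\arg\min\psi=-\frac{\operatorname{avg}\mathbf s}\beta,\qquad \Gamma=Af(x)-\min\psi-R^2 .$$

From $\psi(\hat z)=\min\psi+\frac\beta2\|\hat z-z\|^2$ we get $\Gamma-\widehat\Gamma=\operatorname{avg}(\mathbf c-\hat{\mathbf c})+\frac\beta2\|\hat z-z\|^2$. Therefore

$$\beta\|\hat z-z\|^2\le\frac{|\mathbf s-\hat{\mathbf s}|_\star^2}\beta\le\mathcal E,\qquad |\Gamma-\widehat\Gamma|\le\mathcal E. \tag{6}$$

*Condition 1.* At the root, $\mathbf c=0$ and $\widehat\Gamma=-R^2$. Since $G\ge LR$, we have $\mathcal E\le A_0G^2/L+2A_0^2G^2\le0.12R^2$. So the root is good.

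*Condition 3.* The model is unchanged at levels $k\ge N$. An acceptable state has $\Gamma\le0$ by (6). Also $\min\psi\le\psi(x^\star)\le Af(x^\star)+R^2/2$. Hence $f(x)-f(x^\star)\le3R^2/(2A)\le\varepsilon$ when $k\ge N$.

*Condition 2.* For $k\ge N$, put $\gamma=0$ and $\mathbf h=\mathbf g$. At every level we have $(\varphi-\ell)(x')\le\gamma$; for $k<N$ this is because $(\varphi-\ell)(x')=F(x')-Q(x')$. We also use

$$A'\le2A,\qquad 4\lambda a^2\le\beta A',\qquad n\lambda\ge L .$$

Assume that (2) holds and that the three Sync calls are accurate. This has probability at least $1-4\eta\ge0.99$. Define

$$W=A(\varphi-\ell)(x)+\frac{\lambda A'}2\|x'-y\|^2+\frac\beta8\|z'-\hat z\|^2,\qquad U=W+\mathcal E .$$

All three terms of $W$ are nonnegative.

*Step 1: progress.* We claim that

$$\Gamma'\le\Gamma+\mathcal E/2-W+A'\gamma. \tag{7}$$

If $k\ge N$, then $\Gamma'=\Gamma$ and $W=\frac\beta8\|z-\hat z\|^2\le\mathcal E/8$, so (7) holds.

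Let $k<N$ and $\ell^\mu=\ell+\frac\mu2\|\cdot\|^2$. Then $\psi'=\psi+a\ell^\mu$, so

$$\min\psi'=A(\varphi-\ell)(x)-\Gamma-R^2+A\ell^\mu(x)+a\ell^\mu(z')+\tfrac\beta2\|z'-z\|^2 .$$

Put $\tilde y=(Ax+az')/A'$. Convexity gives $A\ell^\mu(x)+a\ell^\mu(z')\ge A'\ell^\mu(\tilde y)$. By (6) and the identity $\tilde y-y=a(z'-\hat z)/A'$,

$$\frac\beta2\|z'-z\|^2\ge\frac\beta4\|z'-\hat z\|^2-\frac{\mathcal E}2\ge\frac{\lambda A'}2\|\tilde y-y\|^2+\frac\beta8\|z'-\hat z\|^2-\frac{\mathcal E}2 .$$

Finally,

$$\ell^\mu(\tilde y)+\tfrac\lambda2\|\tilde y-y\|^2\ge\min Q=f(x')+\tfrac\lambda2\|x'-y\|^2-\gamma .$$

Combining these inequalities proves (7).

*Step 2: the vector copies.* Proposition B.1 gives $|\mathbf g-\mathbf h|^2\le2L(\varphi-\ell)(x)$ and $|\mathbf g'-\mathbf h|^2\le2L\gamma$. Using also (2), we obtain in turn

$$\frac{A'}L|\mathbf h-\hat{\mathbf g}|^2\le8U,\qquad A'\gamma\le40\eta U,\qquad \frac{A'}L|\mathbf g'-\hat{\mathbf g}|^2\le4A'\gamma+16U\le17U. \tag{8}$$

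Since $\mathbf s'-\mathbf s^0=(\mathbf s-\hat{\mathbf s})+a(\mathbf h-\hat{\mathbf g})$,

$$\frac{|\mathbf s'-\mathbf s^0|^2}{n\beta}\le2\mathcal E+\frac{A'}{2n\lambda}|\mathbf h-\hat{\mathbf g}|^2\le6U. \tag{9}$$

By accuracy and $\beta'\ge\beta$, the first two terms of $\mathcal E'$ are at most $17\eta^2U$ and $6\eta^2U$. Applying (6) to the new state,

$$\beta\|\hat z'-\hat z\|^2\le2\beta'\|\hat z'-z'\|^2+2\beta\|z'-\hat z\|^2\le12\eta^2U+16W\le17U. \tag{10}$$

*Step 3: the scalar copies.* As $\ell_i$ is affine, $a\ell_i(\hat z)=A'\ell_i(y)-A\ell_i(x)$. Expanding the definitions of $c_i'$ and $c_i^0$ gives

$$
\begin{aligned}
c_i'-c_i^0={}&(c_i-\hat c_i)-A(\varphi_i-\ell_i)(x)+A'(\varphi_i-\ell_i)(x')\\
&+A'\langle h_i-\hat g_i,x'-y\rangle-\langle s_i'-s_i^0,\hat z'-\hat z\rangle .
\end{aligned}
$$

We bound $|\cdot|/\sqrt n$ for each term. A family of nonnegative scalars satisfies $|\mathbf v|/\sqrt n\le\operatorname{avg}\mathbf v$.

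- The first two terms contribute at most $\mathcal E+W=U$.
- The third contributes at most $A'\gamma\le U$.
- The fourth contributes at most $\sqrt{8U\cdot2U}=4U$, by (8) and $L/n\le\lambda$.
- The fifth contributes at most $\sqrt{6U\cdot17U}\le11U$, by (9) and (10).

Thus $|\mathbf c'-\mathbf c^0|/\sqrt n\le17U$. By (1), $\mathcal E'\le(23\eta^2+17\eta)U\le18\eta U$.

*Step 4: conclusion.* By (6), (7) and (8),

$$\widehat\Gamma'+8\mathcal E'\le\Gamma'+9\mathcal E'\le\widehat\Gamma+\tfrac32\mathcal E-W+202\eta(W+\mathcal E).$$

Since $202\eta\le1/2$, the right side is at most $\widehat\Gamma+2\mathcal E\le0$. The new state is good. ∎

**Proof of Theorem 3.7.** By Lemmas 3.2 and 3.6, it suffices to bound $N$. Steps with $a=A$ double $A$, so there are $O(\log(2+G^2/(L\varepsilon)))$ of them.

Every other step before level $N$ has $a=\sqrt{\beta A/(4\lambda)}\le A$. It therefore satisfies

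$$\sqrt{A'}-\sqrt A\ge\frac a{3\sqrt A}\ge\frac1{6\sqrt\lambda},\qquad \log\frac{A'}A\ge\frac a{2A}\ge\frac14\sqrt{\frac\mu\lambda}.$$

The first inequality bounds the number of these steps by $O(1+\sqrt{\lambda R^2/\varepsilon})$. If $\mu>0$, we may instead use the first while $A\le1/\mu$ and the second afterwards. This gives $O\big(1+\sqrt{\lambda/\mu}\,\log(2+\mu R^2/\varepsilon)\big)$ steps.

Since $\lambda=L/b^2$, we conclude that $N=O\big(H/b+\log(2+G^2/(L\varepsilon))\big)$. Each iteration takes $O(\omega)$ rounds, which proves the bound. ∎

## F Proof of the Lower Bounds

The *erasure compressor* returns $(1+\omega)v$ with probability $1/(1+\omega)$, and $0$ otherwise. With independent coins it satisfies (A1). So does the version that tosses a separate coin for each coordinate. A run of $T$ erasures has probability $(1+1/\omega)^{-T}\ge e^{-T/\omega}$. Below, "small $\varepsilon$" always refers to a threshold that does not depend on $\omega$ or $\delta$.

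### F.1 The confidence term

In dimension one, let $f_i(x)=\frac L2x^2$ for $i\ge2$, and let $f_1(x)=\frac L2x^2\mp nL\theta x$. The two instances have minimizers $\pm\theta$. Take $\theta=2\varepsilon/L$ under (A2), and $\theta=2\sqrt{\varepsilon/L}$ under (A3). For small $\varepsilon$ both instances are admissible, and they have no common $\varepsilon$-solution.

Give worker 1 the erasure compressor. Conditionally on all of its messages being erased, the server's output has the same law in both instances. On one of them, the algorithm therefore fails with probability at least $\frac12e^{-T/\omega}$. This proves part 1 of Theorem 3.8. For $\delta\le1/4$ it gives $T\ge\frac\omega2\log(1/\delta)$.

### F.2 The optimization terms

We split a chain function among the workers, following Arjevani & Shamir (2015) and He et al. (2023). Consider

$$f(x)=u(x)+\sum_{j<d}\Lambda_j([x]_j,[x]_{j+1}),$$

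where $\nabla\Lambda_j(0,0)=0$. We require that $u$ is separable, and that for $j\ge2$ its $j$-th partial derivative vanishes when $[x]_j=0$. Suppose that every $\varepsilon$-solution has $[x]_d\ne0$. We use two arrangements.

*Shared arrangement.* Every worker holds $f$, and messages are exact. The largest coordinate known to anyone grows by at most one per round. Hence $T\ge d-1$.

*Split arrangement.* Worker $i$ holds $u+n\sum_{j\equiv i\ (\mathrm{mod}\ n)}\Lambda_j$ and uses the erasure compressor. Let $j$ be the largest coordinate known to the server. By induction, the holder of $\Lambda_j$ knows no coordinate beyond $j+1$, and the other workers know none beyond $j$. This uses that $\Lambda_j$ and $\Lambda_{j+1}$ have different holders. So in each round $j$ grows by at most one, and does so with probability at most $1/(1+\omega)$. By Markov's inequality, success with probability at least $1/2$ requires $T\ge\omega(d-1)/2$.

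Write $n'=1$ for the shared arrangement and $n'=n$ for the split one. We now choose $f$.

*Non-convex costs.* Take $f(x)=\varepsilon\varsigma F_d(x/\varsigma)$ from Proposition B.2, with $\varsigma=3C_0\sqrt{n'}\,\varepsilon/L$. The function $F_d$ is $3C_0$-smooth. In the split arrangement, the terms $\Lambda_j$ of one worker involve disjoint coordinates. The squared smoothness constant in (A2), before rescaling, is then at most $2C_0^2+4nC_0^2\le9nC_0^2$. The initial gradients are $O(\varepsilon)$. So (A2) holds for small $\varepsilon$, with

$$d=\Big\lfloor\frac{L\Delta}{36C_0\sqrt{n'}\,\varepsilon^2}\Big\rfloor .$$

Moreover, $\|\nabla f(x)\|>\varepsilon$ whenever $[x]_d=0$.

*Convex costs.* Let $L_0=(L-\mu)/n'$, and take the quadratic chain of Nesterov (2018):

$$u(x)=\frac{L_0}8\Big(([x]_1-\theta)^2+\nu[x]_d^2\Big)+\frac\mu2\|x\|^2,\qquad \Lambda_j=\frac{L_0}8\big([x]_j-[x]_{j+1}\big)^2,$$

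with $\nu\in[0,1]$. In both arrangements, each local Hessian lies between $\mu I$ and $(\mu+n'L_0)I=LI$. Also $\nabla f_i(0)=\nabla f(0)$, so (A3) holds as soon as $\|x^\star\|\le R$.

If $\mu=0$, take $\nu=0$ and $\theta=R/\sqrt d$. Then $x^\star=(\theta,\dots,\theta)$ and $\min f=0$. When $[x]_d=0$, the Cauchy–Schwarz inequality gives $f(x)\ge L_0R^2/(8d^2)$. So we may take $d=\lfloor\sqrt{L_0R^2/(9\varepsilon)}\rfloor$.

If $\mu>0$ and $\kappa\ge2$, let $\chi\in(0,1)$ solve $L_0(1-\chi)^2=4\mu\chi$. Take $\nu=1-\chi$ and $\theta=R\sqrt{1-\chi^2}/\chi$. The gradient vanishes at $[x^\star]_j=\theta\chi^j$, and $\|x^\star\|\le R$. When $[x]_d=0$,

$$f(x)-\min f\ge\tfrac\mu2R^2(1-\chi^2)\chi^{2(d-1)} .$$

We have $\log(1/\chi)\le(1-\chi)/\sqrt\chi=2\sqrt{\mu/L_0}$. So for small $\varepsilon$ we may take $d$ to be a universal constant times $\sqrt{\kappa/n'}\,\log(1/\varepsilon)$.

Write $H=L\Delta/\varepsilon^2$ in the non-convex case. In all three cases, for small $\varepsilon$, we have $d-1=\Omega(H/\sqrt{n'})$. The two arrangements together give $T=\Omega\big((1+\omega/\sqrt n)H\big)$.

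### F.3 The logarithmic term

For non-convex costs and for $\mu=0$, the logarithmic term in the upper bound is at most $\omega H/\sqrt n$ when $\varepsilon$ is small. It is therefore covered by F.2.

Let $\mu>0$. Take $\theta=\min\{R,G/(\mu\sqrt n)\}$ and $x^\star=\theta(1,\dots,1)/\sqrt d$. Let $f_i=\frac\mu2\|\cdot\|^2$ for $i\ge2$, and let $f_1=\frac\mu2\|\cdot\|^2-n\mu\langle x^\star,\cdot\rangle$. This instance satisfies (A3). Give worker 1 the coordinatewise erasure compressor, and deliver the other messages exactly.

A coordinate $j\ge2$ that is erased in all $T$ rounds stays unknown to the server. For large $d$, with probability above $1/2$, at least a fraction $\frac12e^{-T/\omega}$ of the coordinates are of this kind. The output then has error at least $\frac14\mu\theta^2e^{-T/\omega}$. Hence

$$T\ge\omega\log\frac{\mu\theta^2}{4\varepsilon}.$$

For small $\varepsilon$ this matches the logarithmic term in Theorem 3.7. When $\kappa<2$, it also dominates the term $(1+\omega/\sqrt n)H$ up to a constant.

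Each term of the upper bounds is thus at most a universal constant times $T$, and so is their sum. This proves part 2 of Theorem 3.8. ∎
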